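\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\oF}{\overline{F}}
\newcommand{\toP}{\xrightarrow{P}}

\begin{document}

\title{On exact conditions for discrimination between close distribution tails.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction. Main results.}

In insurance and reliability one often has to decide from the largest
observations alone whether a distribution has a prescribed tail. Rodionov
\cite{Rod17} proposed a Hill-like test for this purpose which needs no
assumption on maximum domains of attraction. He proved its consistency under
conditions that make the ratio of the two tails monotone. In \cite{Rod18} the
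same theorems are applied to classes of tails, and the question of optimality
of the test is raised. Later papers treat discrete tails \cite{Kogut},
analogues of the Kolmogorov and omega-squared tests \cite{KR21}, equivalence of
tails \cite{KR22}, and location- and scale-free procedures \cite{Rod23}. As far
as we know, only sufficient conditions are available for consistency of the
Hill-like test. We give necessary and sufficient conditions for an arbitrary
distribution, find exactly how many order statistics are needed, and prove that
the test is asymptotically minimax.

Let $X_{(1)}\le\ldots\le X_{(n)}$ be the order statistics of an i.i.d. sample
with distribution function $F$. The hypothetical distribution function $F_0$ is
continuous, and $F_0(x)<1$ for all $x$. Write $\oF=1-F$, $\Lambda=-\ln\oF$,
$\Lambda_0=-\ln\oF_0$. A sequence of integers $1\le k_n<n$ is called
intermediate if $k_n\to\infty$ and $k_n/n\to0$. The statistic of \cite{Rod17} is
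\[
R_{k,n}=\frac1k\sum_{i=n-k+1}^n\bigl(\Lambda_0(X_{(i)})-\Lambda_0(X_{(n-k)})\bigr),
\qquad W_n=\sqrt{k_n}\,(R_{k_n,n}-1).
\]
If $F=F_0$, then $W_n$ is asymptotically standard normal. So consistency at all
levels means $|W_n|\toP\infty$ for the two-sided test, and $W_n\toP\pm\infty$
for the one-sided tests.

\begin{definition}[\cite{Rod17}]
Condition $B(F,G)$ holds if $\overline G/\oF^{1-\varepsilon}$ is eventually
nondecreasing for some $\varepsilon\in(0,1)$. Condition $C(F,G)$ holds if
$\overline G/(\oF(-\ln\oF)^{\varepsilon})$ is eventually nondecreasing for some
$\varepsilon>0$. Among continuous $F$ with infinite right endpoint, the class
$\Theta(F_0)$ consists of those satisfying $B(F,F_0)$ or $B(F_0,F)$. The class
$\Theta'(F_0)$ consists of those satisfying $C(F,F_0)$ or $C(F_0,F)$, and also
\begin{equation}\label{extra}
\oF(x)\le\oF_0(x)^{\delta}\quad\text{for some }\delta\in(0,1)\text{ and all large }x.
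\end{equation}
\end{definition}

Theorems 2 and 3 of \cite{Rod17} state that $|W_n|\toP\infty$ in two cases:
for $F\in\Theta(F_0)$ and every intermediate sequence, and for
$F\in\Theta'(F_0)$ if in addition $k_n^{1/2-\gamma}/\ln n\to\infty$ for some
$\gamma\in(0,1/2)$.

From now on $F$ is arbitrary, and need not be continuous. For $t>0$ put
\[
Q(t)=\inf\{x:\Lambda(x)\ge t\},\qquad h(t)=\Lambda_0(Q(t)),\qquad
\eta_t=h(t+E)-h(t),
\]
where $E$ is standard exponential. The function $h$ is finite and
nondecreasing, and $h(t)=t$ if $F=F_0$. Every increasing bijection $h$ of
$[0,\infty)$ arises in this way from a continuous $F$, given by
$\Lambda=h^{-1}\circ\Lambda_0$. Denote
\[
m(t)=\EE\eta_t\in[0,\infty],\qquad m_b(t)=\EE(\eta_t\wedge b),\qquad
v_b(t)=\EE(\eta_t\wedge b)^2,
\]
\[
t_n=\ln(n/k_n),\qquad t_n(z)=t_n+z/\sqrt{k_n}.
\]

\begin{definition}\label{defD}
Let $\beta>0$ be the unique root of $m_\beta(t)+\beta/k=1$, and put
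\[
D_k^+(t)=\sqrt k\,\sup_{b>0}\frac{m_b(t)-1}{\sqrt{1+v_b(t)}},\qquad
D_k^-(t)=\sqrt k\,\frac{1-m_\beta(t)}{\sqrt{1+v_\beta(t)}}.
\]
With $a=\sqrt k$ and $p_j=\PP(j\le\eta_t/a<j+1)$, put
\[
D_k(t)=v_a(t)+\inf\Bigl\{\Bigl|a(m_a(t)-1)+\sum_{i=1}^rj_i\Bigr|
+\sum_{i=1}^r\frac1{kp_{j_i}}\Bigr\}.
\]
The infimum is over $r\ge0$ and positive integers $j_1,\ldots,j_r$, not
necessarily distinct, and $1/0=\infty$.
\end{definition}

\begin{theorem}\label{Th1}
Let $k_n$ be intermediate and let $F$ be any distribution function, possibly
depending on $n$.
\begin{enumerate}
\item[\bf (i)] For either sign, $W_n\toP\pm\infty$ if and only if
$D^{\pm}_{k_n}(t_n(z))\to+\infty$ for every real $z$.
\item[\bf (ii)] $|W_n|\toP\infty$ if and only if the functions
$z\mapsto D_{k_n}(t_n(z))$ tend to infinity in Lebesgue measure on every
bounded interval.
\end{enumerate}
\end{theorem}

The infimum in $D_k$ appears because a few very large observations can cancel
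a negative drift. If consistency is required for all intermediate sequences,
as in Theorem 2 of \cite{Rod17}, the conditions become much simpler.

\begin{theorem}\label{Th2}
Let $F$ be any fixed distribution function. Limits of $m$ and $m_b$ are taken
as $t\to\infty$.
\begin{enumerate}
\item[\bf (i)] $W_n\toP+\infty$ for every intermediate sequence if and only if
$\liminf m_b(t)>1$ for some finite $b$.
\item[\bf (ii)] $W_n\toP-\infty$ for every intermediate sequence if and only if
$\limsup m(t)<1$.
\item[\bf (iii)] Suppose $\limsup m(t)<\infty$. Then $|W_n|\toP\infty$ for every
intermediate sequence if and only if $\liminf m(t)>1$ or $\limsup m(t)<1$.
\end{enumerate}
\end{theorem}

For $F\in\Theta(F_0)$ and large $t$ one has $\eta_t\ge E/(1-\varepsilon)$ or
$\eta_t\le(1-\varepsilon)E$, so (i) or (ii) applies. But monotonicity of the
tail ratio is not needed. For example, let $h(t)=2t+c\sin t$ with $0\le c\le2$.
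For $c>1$ the ratio $\oF/\oF_0$ is not eventually monotone, so the conditions
$B$ and $C$ fail. Here $m(t)=2+c(\cos t-\sin t)/2$, so the test is consistent
for all intermediate sequences exactly when $c<\sqrt2$.

We turn to closer alternatives and to the question of optimality.

\begin{definition}
A separation rate is a continuous nonincreasing function
$\rho:[0,\infty)\to(0,1/2]$ such that $\rho(t)\to0$ and $\rho(t+1)/\rho(t)\to1$
as $t\to\infty$. Put $\Psi(t)=\int_0^t\rho(s)\,ds$. Let $\Theta_n^{\pm}(\rho)$
be the class of all $F$ for which
\[
\pm(h(t)-t)-\Psi(t)\quad\text{is nondecreasing on }[t_n/2,\infty).
\]
Let $F^{\pm}$ correspond to $h(t)=t\pm\Psi(t)$. Let $\Theta_n^0$ be the class of
all $F$ for which $h(t)-t$ is constant on $[t_n/2,\infty)$.
\end{definition}

Thus $\Theta_n^0$ is the hypothesis that $\oF$ is proportional to $\oF_0$ in the
region $\oF\le\sqrt{k_n/n}$, so that $F$ and $F_0$ have the same law of
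exceedances there. Let $\Phi$ and $\varphi$ be the standard normal distribution
function and density, and let $\Phi(u_\alpha)=1-\alpha$, $0<\alpha<1$.

\begin{theorem}\label{Th3}
Let $k_n$ be intermediate, let $\rho$ be a separation rate, and suppose
$\sqrt{k_n}\,\rho(t_n)\to\lambda\in[0,\infty]$. Fix either sign.
\begin{enumerate}
\item[\bf (i)] For every real $u$ we have $\PP_F(\pm W_n>u)\to\Phi(-u)$
uniformly in $F\in\Theta_n^0$, and
\[
\lim_{n\to\infty}\ \inf_{F\in\Theta_n^{\pm}(\rho)}\PP_F(\pm W_n>u)
=\lim_{n\to\infty}\PP_{F^{\pm}}(\pm W_n>u)=\Phi(\lambda-u).
\]
\item[\bf (ii)] Let $\psi_n=\psi_n(X_{(n-k_n)},\ldots,X_{(n)})\in[0,1]$ be any
tests such that $\limsup_n\sup_{F\in\Theta_n^0}\EE_F\psi_n\le\alpha$. Then
\[
\limsup_{n\to\infty}\EE_{F^{\pm}}\psi_n\le\Phi(\lambda-u_\alpha).
\]
\end{enumerate}
Hence the test $\{\pm W_n>u_\alpha\}$ is asymptotically minimax for
$\Theta_n^0$ against $\Theta_n^\pm(\rho)$.
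\end{theorem}

\begin{corollary}\label{Cor}
Let $k_n$ be intermediate. Then $|W_n|\toP\infty$ for every $F\in\Theta'(F_0)$
if and only if $k_n/\ln^2n\to\infty$. If this condition fails, no tests as in
Theorem \ref{Th3}(ii) are consistent on $\Theta'(F_0)$.
\end{corollary}

Two comments on the formulation are needed. First, the lower bound concerns
tests which, like $W_n$, keep their level for proportional tails. For the
single law $F_0$ the size of $n\oF_0(X_{(n)})$ already detects every $F$ with
$\oF/\oF_0\to0$ or $\infty$. Second, uniform consistency requires some control
of the point where the separation begins, which is $t_n/2$ above. The classes
in the uniform assertions of \cite{Rod17} leave this point free, and so contain
laws arbitrarily close to $F_0$ in total variation.

Our last theorem assumes neither monotonicity nor a rate of separation. Put
$K(t)=\max\{k_n:t_n\le t\}$, with $\max\emptyset=1$.

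\begin{theorem}\label{Th4}
Let $k_n$ be intermediate, and in (i) and (ii) also nondecreasing.
\begin{enumerate}
\item[\bf (i)] Suppose $\int_0^\infty K(t)^{-1/2}dt<\infty$. Then for every $F$
such that $\oF(x)/\oF_0(x)$ has no limit in $(0,\infty)$ as $x\to\infty$, we
have $|W_n|\toP\infty$ along a subsequence.
\item[\bf (ii)] Suppose $\int_0^\infty K(t)^{-1/2}dt=\infty$. Then there is a
continuous $F$ such that $\oF/\oF_0$ is nondecreasing and tends to infinity, but
$W_n\xrightarrow{d}N(0,1)$.
\item[\bf (iii)] There is always a continuous $F$ satisfying $C(F_0,F)$ such that
$W_n\xrightarrow{d}N(0,1)$ along a subsequence.
\end{enumerate}
\end{theorem}

By (iii), the subsequence in (i) cannot be replaced by the whole sequence, and
\eqref{extra} cannot be dropped from Corollary \ref{Cor}. Since
$K(t)\ge k_{\lfloor e^t\rfloor}$, the integral converges if
\[
\sum_n\frac1{n\sqrt{k_n}}<\infty .
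\]
This holds under the growth condition of \cite{Rod17}. For nondecreasing
$k_n\le\sqrt n$ we also have $K(t)\le k_{\lfloor e^{2t}\rfloor}$ for large $t$,
so the series and the integral converge together. For instance, if
$k_n\sim\ln^2n\,(\ln\ln n)^p$, the conclusion of (i) holds exactly when $p>2$.

Several of our tools come from earlier work. Conditioning on the threshold is
the method of \cite{Rod17}. Truncation and concentration functions are
classical; Kesten and Maller \cite{KM} study divergence in probability for a
random walk with a fixed step distribution. Limit laws for sums of extreme
values of an arbitrary distribution are found in \cite{CHM}. The converse
theorems for the Hill estimator in \cite{Mason} and \cite{Geluk} are close in
spirit to Theorems \ref{Th2} and \ref{Th4}, and the proof of Theorem
\ref{Th4}(i) ends with Karamata's representation argument. Likelihood ratios of
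upper order statistics are used for Weibull and log-Weibull type families in
\cite{Rod16}. Finally, \cite{KR22} reports consistency against all
non-equivalent tails for tests based on another transformation of the data.
Theorem \ref{Th4} shows how much of this is true for $W_n$, which ignores a
constant factor in the tail.

\section{Auxiliary results and proofs.}

\subsection{Auxiliary results.}

We often write $k$ for $k_n$. All statements about a given intermediate
sequence remain true along subsequences, with the same proofs. Put
\[
S_k(t)=\frac1{\sqrt k}\sum_{i=1}^k(\eta_{t,i}-1),
\]
where the $\eta_{t,i}$ are independent copies of $\eta_t$. We may assume that
the sample is the image under $Q$ of a standard exponential sample. Let $T_n$
be the $(n-k)$th order statistic of the latter. Given $T_n=t$, the $k$ excesses
over $t$ are distributed as an ordered standard exponential sample
\cite[Lemma 3.4.1]{Dehaan}. Hence, given $T_n=t$, the statistic $W_n$ is
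distributed as $S_k(t)$. The first lemma is essentially known \cite{Falk}.

\begin{lemma}\label{L1}
The density $g_n$ of $\sqrt k(T_n-t_n)$ tends to $\varphi$ locally uniformly
and in $L^1$. Consequently, uniformly in $F$ and in measurable
$f:\mathbb R\to[0,1]$,
\begin{equation}\label{mix}
\EE f(W_n)=\int_{\{z:\,t_n(z)>0\}}\EE f\bigl(S_k(t_n(z))\bigr)\varphi(z)\,dz+o(1).
\end{equation}
\end{lemma}

\noindent\emph{Proof.} The density of $T_n$ is
$f_n(t)=(n-k)\binom nke^{-(k+1)t}(1-e^{-t})^{n-k-1}$. Stirling's formula gives
$g_n(0)=f_n(t_n)/\sqrt k\to(2\pi)^{-1/2}$. Locally uniformly in $z$,
\[
\ln\frac{g_n(z)}{g_n(0)}=-\frac{(k+1)z}{\sqrt k}
+(n-k-1)\ln\Bigl(1+\frac{k(1-e^{-z/\sqrt k})}{n-k}\Bigr)\to-\frac{z^2}2 .
\]
Scheff\'e's lemma gives convergence in $L^1$. $\blacksquare$

\medskip
The next lemma replaces the monotonicity assumptions of \cite{Rod17}. Every
distribution has a one-sided regularity with respect to the threshold.

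\begin{lemma}\label{L2}
\begin{enumerate}
\item[\bf (i)] The function $e^{-t}m(t)$ is nonincreasing.
\item[\bf (ii)] Let $F$ possibly depend on $n$, and fix a sign. If
$S_k(t_n(z))\toP\pm\infty$ for every fixed $z$, then $W_n\toP\pm\infty$. If
$W_n\toP\pm\infty$, then $S_k(t_n(z_n))\toP\pm\infty$ for every bounded sequence
$z_n$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} Let $s\le t$. On the event $\{E>t-s\}$ we have
$\eta_s\ge h(s+E)-h(t)$. By lack of memory there is therefore a coupling with
$\eta_s\ge I\eta_t$, where $I$ is a Bernoulli variable with mean $e^{s-t}$,
independent of $\eta_t$. This gives (i).

Take $k$ independent copies of this coupling and put
$V=\sqrt k\sum_i(1-I_i)\eta_{t,i}/\sum_i\eta_{t,i}$, with $0/0=0$. Then $V\ge0$,
$\EE V\le\sqrt k(t-s)$, and
\begin{equation}\label{couple}
S_k(s)\ge(1-V/\sqrt k)\,S_k(t)-V .
\end{equation}
The first assertion of (ii) follows from \eqref{mix} by dominated convergence.
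Now let $W_n\toP+\infty$ and $|z_n|\le L$. Choose $u_n\to\infty$ with
$\PP(W_n\le u_n)\to0$. By \eqref{mix},
$\int_L^{L+1}\PP(S_k(t_n(z))\le u_n)\,dz\to0$. So there are $z_n'\in[L,L+1]$
with $S_k(t_n(z_n'))\toP+\infty$. Apply \eqref{couple} with $s=t_n(z_n)$ and
$t=t_n(z_n')$, noting that $V=O_P(1)$. If $W_n\toP-\infty$, choose
$z_n'\in[-L-1,-L]$ in the same way, and apply \eqref{couple} with
$s=t_n(z_n')$ and $t=t_n(z_n)$. $\blacksquare$

\begin{lemma}\label{L3}
Let $F$ be fixed and put $\omega(t)=h(t+2)-h(t)$.
\begin{enumerate}
\item[\bf (i)] If $k\to\infty$ and $\omega(t)\to\infty$ along a sequence of pairs
$(k,t)$, then $S_k(t)\toP+\infty$.
\item[\bf (ii)] If $\omega$ or $m$ is bounded near infinity, then there is a
constant $C$ such that for all $k$ and all large $t$
\begin{equation}\label{var}
\EE S_k(t)=\sqrt k\,(m(t)-1),\qquad \operatorname{Var}S_k(t)\le C .
\end{equation}
\end{enumerate}
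\end{lemma}

\noindent\emph{Proof.} We have $\eta_t\ge\omega(t)\mathbf 1\{E\ge2\}$. This gives
(i) by the law of large numbers, and it also gives $\omega\le e^2m$. If
$\omega\le c$ on $[t,\infty)$, then $\eta_t\le c(1+E)$, which proves (ii).
$\blacksquare$

\medskip
The main step is a result on triangular arrays. Consider a sequence of pairs
$(k,\eta)$, where $k\to\infty$ and $\eta$ is a finite nonnegative random
variable whose law may change along the sequence. Let
$S=k^{-1/2}\sum_{i\le k}(\eta_i-1)$, where the $\eta_i$ are independent copies
of $\eta$. Define $m_b,v_b,\beta,p_j,D^{\pm},D$ as in Section 1, with $\eta$ in
place of $\eta_t$.

\begin{proposition}\label{P1}
\begin{enumerate}
\item[\bf (i)] $S\toP+\infty$ if and only if $D^+\to+\infty$.
\item[\bf (ii)] $S\toP-\infty$ if and only if $D^-\to+\infty$.
\item[\bf (iii)] $|S|\toP\infty$ if and only if $D\to\infty$.
\end{enumerate}
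\end{proposition}

We use the Berry--Esseen theorem, with constant $1$, and Esseen's concentration
inequality \cite{Esseen}. The latter states that, for an absolute constant
$C_0$ and every $a>0$,
\begin{equation}\label{ess}
\sup_x\PP\Bigl(x\le\sum_{i\le k}\eta_i\le x+a\Bigr)
\le\frac{C_0\,a}{\sqrt{k\,\EE(|\eta_1-\eta_2|\wedge a)^2}} .
\end{equation}

\subsection{Proof of Proposition \ref{P1}.}

Let $S^b$ be the sum $S$ with each $\eta_i$ replaced by $\eta_i\wedge b$. Then
$S\ge S^b$ and
\[
\EE S^b=\sqrt k(m_b-1),\qquad
\sigma_b^2:=\operatorname{Var}S^b=v_b-m_b^2,\qquad \PP(\eta\ge b)\le v_b/b^2 .
\]

\emph{(i)} If $D^+\to+\infty$, choose $b$ with
$\EE S^b/\sqrt{1+v_b}\to+\infty$ and apply Chebyshev's inequality.

Conversely, suppose that $S\toP+\infty$ and that, after passing to a
subsequence, $D^+\le M$ with $M\ge1$. Fix $L$ so large that
$\sqrt{2/L}<\Phi(-2M)$. Eventually $k\PP(\eta>0)>L$, since otherwise
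$\PP(S=-\sqrt k)\ge(1-L/k)^k$ infinitely often. As $b$ runs over $(0,\infty)$,
the quantity $v_b/b^2$ moves continuously from $\PP(\eta>0)$ to $0$. So we can
choose $b$ with $kv_b=Lb^2$.

The event $A=\{\max_i\eta_i\le b\}$ has probability at least $(1-L/k)^k$. Given
$A$, the $\eta_i$ are independent and stochastically smaller than
$\eta\wedge b$. Hence $\PP(S\le u)\ge\PP(A)\PP(S^b\le u)$ for all $u$, and so
$S^b\toP+\infty$.

If $v_b\le8$, then $\EE S^b\le3M$ and $\sigma_b^2\le8$. By Chebyshev's
inequality this can happen only finitely often. So eventually $v_b>8$, and for
large $k$
\[
m_b\le1+M\sqrt{(1+v_b)/k}\le\sqrt{v_b/2}.
\]
Thus $\sigma_b^2\ge v_b/2\ge(1+v_b)/4$ and $\EE S^b\le2M\sigma_b$. Since
$\EE|\eta\wedge b-m_b|^3\le b\sigma_b^2$, the Berry--Esseen theorem gives
\[
\PP(S^b\le0)\ge\Phi(-2M)-\frac b{\sigma_b\sqrt k}\ge\Phi(-2M)-\sqrt{2/L}>0,
\]
a contradiction.

\medskip
\emph{(ii)} By the definition of $\beta$,
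\[
\EE S^\beta=-\beta/\sqrt k=-D^-\sqrt{1+v_\beta},\qquad
\PP(S\ne S^\beta)\le kv_\beta/\beta^2\le(D^-)^{-2}.
\]
So $D^-\to\infty$ implies $S\toP-\infty$ by Chebyshev's inequality.

Conversely, suppose that $S\toP-\infty$ and that $D^-\le M$ along a
subsequence. Then $S^\beta\toP-\infty$. This forces $v_\beta\to\infty$, because a
bound on $v_\beta$ would bound both the mean and the variance of $S^\beta$.
Since $m_\beta<1$, we get $\sigma_\beta^2\sim v_\beta$, and eventually
$\beta/\sqrt k\le2M\sigma_\beta$. Therefore
$U=(S^\beta-\EE S^\beta)/\sigma_\beta$ satisfies
$\PP(U\le2M)\ge\PP(S^\beta\le0)\to1$.

The variable $U$ is a sum of $k$ i.i.d. centered variables with variance $1/k$
and values in $[-1/(\sigma_\beta\sqrt k),\,2M]$. Fix $\theta>6M$. We use
$e^x\ge1+x+x^2/3$ for $x\ge-1$, and $e^x\le1+x+x^2e^{|x|}/2$. They give,
eventually,
\[
\EE e^{\theta U}\ge\Bigl(1+\frac{\theta^2}{3k}\Bigr)^k\to e^{\theta^2/3},
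\qquad \EE e^{2\theta U}\le\exp(2\theta^2e^{4\theta M}).
\]
By the second bound $e^{\theta U}$ is uniformly integrable. Hence
$\limsup\EE e^{\theta U}\le e^{2M\theta}<e^{\theta^2/3}$, a contradiction.

\medskip
\emph{(iii)} Recall that $a=\sqrt k$. Put $\mu=a(m_a-1)$,
$J_i=\lfloor\eta_i/a\rfloor$ and $J=\sum_iJ_i$, and let $N$ be the number of
nonzero $J_i$. Then $\EE N=k\PP(\eta\ge a)\le v_a$ and $|S-S^a-J|\le N$. So
\begin{equation}\label{SJ}
S=\mu+J+O_P(1)\quad\text{whenever $v_a$ is bounded.}
\end{equation}

Suppose that $D<M$ along a subsequence. Then $v_a<M$, and there are
$j_1,\ldots,j_r$ with $|\mu+\sum j_i|<M$ and $\sum1/(kp_{j_i})<M$. In particular
$kp_{j_i}>1/M$. Also $r\le M^2$, because $kp_j\le M$ for $j\ge1$. The
probability that the nonzero $J_i$, read in order, are exactly
$j_1,\ldots,j_r$ is at least $\binom kr(kM)^{-r}(1-M/k)^k$. This stays away from
zero, so by \eqref{SJ} $|S|$ does not tend to infinity in probability.

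Now let $D\to\infty$. Passing to subsequences, it suffices to treat three cases.

If $m_a\ge2$, then $\EE S^a\ge am_a/2$ and $\sigma_a^2\le v_a\le am_a$. So
$S\toP+\infty$ by Chebyshev's inequality.

If $m_a<2$ and $v_a\to\infty$, then $\sigma_a\to\infty$. We have
\[
\EE(|\eta_1-\eta_2|\wedge a)^2\ge\EE(\eta_1\wedge a-\eta_2\wedge a)^2=2\sigma_a^2 .
\]
By \eqref{ess}, $\sup_x\PP(x\le S\le x+1)\to0$, so $|S|\toP\infty$.

Finally let $v_a\le M$. Fix $u,\epsilon>0$, and call $j\ge1$ rare if
$kp_j<\epsilon$. Once $D>M+u+\epsilon^{-2}$, the event
$\{|\mu+J|\le u,\ N\le1/\epsilon\}$ forces some $J_i$ to take a rare value.
Otherwise the nonzero $J_i$, substituted in the definition of $D$, would give
$D\le M+u+\epsilon^{-2}$. For fixed $i$ and given the other summands, at most
$2u+1$ values of $J_i$ are compatible with $|\mu+J|\le u$. Each rare value has
probability below $\epsilon/k$. Summing over $i$, we obtain
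\[
\PP(|\mu+J|\le u)\le\PP(N>1/\epsilon)+(2u+1)\epsilon\le(M+2u+1)\epsilon .
\]
Since $\epsilon$ is arbitrary, \eqref{SJ} gives $|S|\toP\infty$. $\blacksquare$

\subsection{Proof of Theorem \ref{Th1}.}

Assertion (i) follows from Lemma \ref{L2}(ii) and Proposition \ref{P1}(i),(ii).

For (ii), apply \eqref{mix} with $f(x)=(1+|x|)^{-1}$. It shows that
$|W_n|\toP\infty$ if and only if $z\mapsto\EE f(S_k(t_n(z)))$ tends to zero in
the measure $\varphi(z)\,dz$. By Proposition \ref{P1}(iii), for each fixed $z$
and along any subsequence, this function tends to zero if and only if
$D_k(t_n(z))\to\infty$. Convergence in a finite measure means that every
subsequence has a further subsequence converging almost everywhere. Hence
$|W_n|\toP\infty$ if and only if $D_k(t_n(z))\to\infty$ in the measure
$\varphi(z)\,dz$, which is equivalent to the stated condition. $\blacksquare$

\subsection{Proof of Theorem \ref{Th2}.}

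If $m_b(t)>1$, then $D_k^+(t)\ge\sqrt k(m_b(t)-1)/\sqrt{1+b^2}$. So sufficiency
in (i) follows from Theorem \ref{Th1}. Sufficiency in (ii) and (iii) follows
from \eqref{var} and Lemma \ref{L2}(ii).

For necessity we use the following construction. Given $s_j\to\infty$, put
$n_j=\lceil je^{s_j}\rceil$, and restrict $j$ to an infinite set on which $n_j$
is strictly increasing. Put $k_{n_j}=j$, and $k_n=\lfloor\sqrt n\rfloor$ for all
other $n$. This sequence is intermediate, and
\begin{equation}\label{real}
0\le t_{n_j}-s_j\le1/j .
\end{equation}
If $W_n\toP\pm\infty$ for this sequence, then $S_j(s_j)\toP\pm\infty$ along the
chosen set, by Lemma \ref{L2}(ii).

\medskip
\emph{(i)} The function $d(t)=D_k^+(t)/\sqrt k$ does not depend on $k$. If
$\liminf d(t)\le0$, choose $s_j\to\infty$ with $d(s_j)\le1/j$. Then
$D_j^+(s_j)\le1$, which contradicts Proposition \ref{P1}(i).

So there is $\epsilon\in(0,1)$ such that, for each large $t$, some truncation
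$Y=\eta_t\wedge c$ satisfies $\EE Y\ge1+\epsilon w$, where
$w=\sqrt{1+\EE Y^2}$. Put $\theta=\min\{1,2/(\epsilon w)\}$. Then
$\theta\EE Y\ge1+\epsilon$ and $\theta^2\EE Y^2\le4/\epsilon^2$. Since
$x\wedge b\ge x-x^2/b$ for $x\ge0$, the choice $b=8/\epsilon^3$ gives
\[
m_b(t)\ge\EE\bigl((\theta Y)\wedge b\bigr)\ge1+\epsilon-\frac4{\epsilon^2b}=1+\frac\epsilon2 .
\]

\emph{(ii)} The function $\omega$ is bounded near infinity. Otherwise we could
choose $s_j\to\infty$ with $\omega(s_j)\to\infty$, and Lemma \ref{L3}(i) would
give $S_j(s_j)\toP+\infty$. So \eqref{var} holds. If $\limsup m(t)\ge1$, choose
$s_j\to\infty$ with $m(s_j)\ge1-1/j$. Then $S_j(s_j)$ has mean at least $-1$ and
bounded variance, so it cannot tend to $-\infty$.

\medskip
\emph{(iii)} Suppose that $\liminf m(t)\le1\le\limsup m(t)<\infty$. By Lemma
\ref{L2}(i), for large $t$ the function $\ell=\ln m$ is finite and $\ell(t)-t$
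is nonincreasing. Fix a large $j$ and put $\tau=2/\sqrt j$. Choose $s>j$ with
$\ell(s)<\tau$, and then $s'>s+\tau$ with $\ell(s')>-\tau$. The last of the
points $s+\tau,s+2\tau,\ldots$ that does not exceed $s'$ has $\ell>-2\tau$.

Let $i$ be the least positive integer with $\ell(s+i\tau)>-2\tau$, and put
$s_j=s+(i-1)\tau$. Then $\ell(s_j)<\tau$ and $\ell(s_j+\tau)>-2\tau$. Hence
$|\ell|\le3\tau$ on $[s_j,s_j+\tau]$. By \eqref{real} this interval contains
$t_{n_j}(z)$ for all $z\in[0,1]$. By \eqref{var}, $\EE S_j(t_{n_j}(z))^2$ is
bounded uniformly in $j$ and in $z\in[0,1]$. Now \eqref{mix} shows that
$|W_{n_j}|$ does not tend to infinity in probability. $\blacksquare$

\subsection{Proof of Theorem \ref{Th3}.}

Put $\rho_n=\rho(t_n)$ and $\Delta_t=\Psi(t+E)-\Psi(t)$. Let $t=t_n(z)$ with $z$
fixed. By the definition of a separation rate, $\rho(t+x)/\rho_n\to1$ for each
$x\ge0$, and for large $n$ this ratio is at most $2$ for all $x\ge0$. Dominated
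convergence gives
\begin{equation}\label{Ltwo}
\Delta_t/\rho_n\to E,\qquad\rho(t+E)/\rho_n\to1\qquad\text{in }L^2 .
\end{equation}
Below, $(E_i,\Delta_{t,i})$ are independent copies of $(E,\Delta_t)$.

\medskip
\emph{(i)} For large $n$ we have $t\ge t_n/2$. If $F\in\Theta_n^0$, then
$\eta_t=E$, and the first claim follows from the central limit theorem and
\eqref{mix}. If $F\in\Theta_n^\pm(\rho)$, then $\pm(\eta_t-E)\ge\Delta_t$, so
\[
\pm S_k(t)\ge\pm\frac1{\sqrt k}\sum_{i=1}^k(E_i-1)+\frac1{\sqrt k}\sum_{i=1}^k\Delta_{t,i},
\]
with equality for $F^\pm$. The right-hand side does not depend on $F$. Its
first term is asymptotically standard normal, and by \eqref{Ltwo} its second
term is $\sqrt k\rho_n(1+o_P(1))$. It remains to apply \eqref{mix}.

\medskip
\emph{(ii)} We may assume $\lambda<\infty$. Put $h_n(t)=t\pm\Psi(t_n)$ for
$t\ge t_n/2$, and let $h_n$ be linear on $[0,t_n/2]$ with $h_n(0)=0$. Since
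$\Psi(t_n)=o(t_n)$, for large $n$ this is an increasing bijection of
$[0,\infty)$. It defines a distribution $F_n\in\Theta_n^0$.

Under both $F_n$ and $F^\pm$ we have
$X_i=\inf\{x:\Lambda_0(x)\ge\Lambda_0(X_i)\}$ almost surely. So $\psi_n$ is a
function of the $k+1$ largest values $y_0<\ldots<y_k$ of $\Lambda_0(X_i)$. With
$G=h^{-1}$, their joint density is
\[
f_n(G(y_0))\,G'(y_0)\;k!\prod_{i=1}^kG'(y_i)\,e^{-(G(y_i)-G(y_0))},
\]
where $f_n$ is the density of $T=T_n$. Let $L_n$ be the ratio of this density
for $F^\pm$ to the one for $F_n$.

Under $F^\pm$ we have $y_0=T\pm\Psi(T)$, and the differences $y_i-y_0$ are the
ordered values of $E_i\pm\Delta_{T,i}$, with the $E_i$ independent of $T$. Put
\[
T'=y_0\mp\Psi(t_n)=T\pm(\Psi(T)-\Psi(t_n))=T+o_P(k^{-1/2}).
\]
With probability tending to one $T'>t_n/2$, and then
\[
\ln L_n=\ln\frac{f_n(T)}{f_n(T')}-\ln(1\pm\rho(T))
+\sum_{i=1}^k\bigl[\pm\Delta_{T,i}-\ln(1\pm\rho(T+E_i))\bigr].
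\]
The first two terms are $o_P(1)$ by Lemma \ref{L1}. Given $T=t=t_n(z)$, the sum
equals
\[
\pm\sum_{i=1}^k\bigl(\Delta_{t,i}-\rho(t+E_i)\bigr)
+\frac12\sum_{i=1}^k\rho(t+E_i)^2+O(k\rho_n^3).
\]
The summands of the first sum are centered, because
$\EE\Delta_t=\int_0^\infty\rho(t+x)e^{-x}dx=\EE\rho(t+E)$. By \eqref{Ltwo} and
$k\rho_n^2\to\lambda^2$, the whole expression equals
$\pm\rho_n\sum_i(E_i-1)+\lambda^2/2+o_P(1)$. Integrating over $z$ with Lemma
\ref{L1}, we find that under $F^\pm$
\[
\ln L_n\xrightarrow{d}\lambda\xi+\lambda^2/2,\qquad\xi\sim N(0,1).
\]
Put $c=\exp(\lambda u_\alpha-\lambda^2/2)$. Since $0\le\psi_n\le1$,
\[
\EE_{F^\pm}\psi_n-c\,\EE_{F_n}\psi_n\le\EE_{F^\pm}(1-c/L_n)_+ .
\]
The right-hand side tends to
$\EE(1-ce^{-\lambda\xi-\lambda^2/2})_+=\Phi(\lambda-u_\alpha)-c\alpha$. As
$\limsup\EE_{F_n}\psi_n\le\alpha$, the assertion follows. $\blacksquare$

\subsection{Proof of Corollary \ref{Cor}.}

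Let $F\in\Theta'(F_0)$. Then $\Lambda(Q(t))=t$ and $Q(t)\to\infty$. Under
$C(F,F_0)$ the function $t-h(t)-\varepsilon\ln t$ is eventually nondecreasing.
Under $C(F_0,F)$ the function $h(t)-t-\varepsilon\ln h(t)$ is eventually
nondecreasing, and \eqref{extra} gives $h(t)\le t/\delta$. In the latter case,
for large $s<t$ we first get $h(t)-h(s)\ge t-s$, and then
\[
h(t)-h(s)-(t-s)\ge\varepsilon\ln\frac{h(t)}{h(s)}
\ge\varepsilon\ln\Bigl(1+\delta\,\frac{t-s}s\Bigr)\ge\varepsilon\delta\ln\frac ts .
\]
So for one of the signs and all large $n$ we have $F\in\Theta_n^\pm(\rho)$ with
$\rho(t)=\min\{1/2,\varepsilon\delta/t\}$. If $k_n/\ln^2n\to\infty$, Theorem
\ref{Th3}(i) applies with $\lambda=\infty$.

Otherwise $k_n=O(\ln^2n)$ along a subsequence, and there $t_n\sim\ln n$. Take
$\rho(t)=\min\{1/2,1/t\}$. Along a further subsequence
$\sqrt{k_n}\rho(t_n)\to\lambda<\infty$. For $F=F^-$ the function
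$\Lambda-\Lambda_0-\ln\Lambda=\Psi(\Lambda)-\ln\Lambda$ is eventually constant,
and $\oF\le\oF_0$. Hence $F^-\in\Theta'(F_0)$, and Theorem \ref{Th3} gives both
negative assertions. $\blacksquare$

\subsection{Proof of Theorem \ref{Th4}.}

\emph{(i)} Suppose that $|W_n|$ tends to infinity in probability along no
subsequence. We show that $\oF/\oF_0$ has a limit in $(0,\infty)$.

We have $\liminf\EE(1+|W_n|)^{-1}>0$. By \eqref{mix} there are $L$ and points
$s_n=t_n(z_n)$ with $|z_n|\le L$ such that
$\liminf\EE(1+|S_{k_n}(s_n)|)^{-1}>0$. So $|S_{k_n}(s_n)|$ also tends to
infinity along no subsequence. Clearly $s_n\to\infty$. Since $k_n$ is
nondecreasing,
\begin{equation}\label{step}
s_{n+1}-s_n\le\frac1n+\frac{2L}{\sqrt{k_n}}\le\frac{2L+1}{\sqrt{k_n}} .
\end{equation}
For large $t$ let $n(t)$ be the largest $n$ with $s_n\le t$. Then
$n(t)\to\infty$ and $s_{n(t)}\le t<s_{n(t)+1}$.

By Lemma \ref{L3}(i) the sequence $\omega(s_n)$ is bounded. By \eqref{step},
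$h(t+1)-h(t)\le\omega(s_{n(t)})$ for large $t$, so $\omega$ is bounded near
infinity. Hence \eqref{var} holds, and therefore $m(s_n)-1=O(k_n^{-1/2})$. For
$n=n(t)$, Lemma \ref{L2}(i) gives
\[
e^{t-s_{n+1}}m(s_{n+1})\le m(t)\le e^{t-s_n}m(s_n).
\]
Together with \eqref{step} this yields $m(t)-1=O(k_{n(t)}^{-1/2})$.

Let $n'$ be the largest index with $t_{n'}\le t-1$. For large $t$ we have
$s_{n'}\le t$, so $n'\le n(t)$ and $K(t-1)=k_{n'}\le k_{n(t)}$. Thus
\[
m(t)-1=O\bigl(K(t-1)^{-1/2}\bigr).
\]
In particular $m(t)\to1$, and $m-1$ is integrable near infinity. The function
$h(t)+m(t)=e^t\int_t^\infty e^{-s}h(s)\,ds$ is locally absolutely continuous,
with derivative $m(t)$ almost everywhere. So for a fixed large $t_*$
\[
h(t)-t=\text{const}-m(t)+\int_{t_*}^t(m(s)-1)\,ds,
\]
and $h(t)-t$ has a finite limit $c$.

Since $h(t)\to\infty$, we have $Q(t)\to\infty$, so $\Lambda$ is finite
everywhere. For large $x$, $t=\Lambda(x)$ and $\epsilon>0$ we have
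$Q(t)\le x\le Q(t+\epsilon)$, and hence $h(t)\le\Lambda_0(x)\le h(t+\epsilon)$.
It follows that $\Lambda_0(x)-\Lambda(x)\to c$, that is,
$\oF(x)/\oF_0(x)\to e^c$.

\medskip
\emph{(ii)} Put
\[
w(t)=K(t+1)^{-1/2},\qquad r(t)=\frac{w(t)}{1+\int_0^tw(s)\,ds},\qquad
h(t)=t+\int_0^tr(s)\,ds .
\]
Then $h(t)-t=\ln(1+\int_0^tw(s)\,ds)$ increases to infinity. So the
corresponding continuous $F$ has the required tail ratio. The function $r$ is
nonincreasing and $r=o(w)$. Since $\sqrt{k_n}\,w(t_n-1)\le1$, we get
$\sqrt{k_n}\,r(t_n-1)\to0$. For $t\ge t_n-1$ we have
$0\le\eta_t-E\le r(t_n-1)E$. Hence $S_k(t_n(z))\xrightarrow{d}N(0,1)$ for every
$z$, and \eqref{mix} gives the assertion.

\medskip
\emph{(iii)} Choose $n_1<n_2<\ldots$ so that the intervals
$I_j=[t_{n_j}-1,\,2\ln n_j]$ lie in $(1,\infty)$ and each lies strictly to the
right of the previous one. Define a continuous piecewise linear $h$ with
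$h(0)=0$ as follows. On $I_j$ its slope is $1+1/n_j$. On the gap preceding
$I_j$ its slope is at least $2$, and is so large that $h\ge n_j+1$ on $I_j$.

From the left end of $I_1$ onwards, $h'(1-1/h)\ge1$ almost everywhere. So
$h(t)-\ln h(t)-t$ is nondecreasing there. This means that the corresponding $F$
satisfies $C(F_0,F)$ with $\varepsilon=1$.

Let $n=n_j$. With probability tending to one, the $k_n+1$ largest members of the
exponential sample lie in $I_j$. On this event $R_{k_n,n}=(1+1/n)R^0$, where
$R^0$ is distributed as the mean of $k_n$ independent standard exponential
variables. Since $\sqrt{k_n}/n\to0$, we obtain
$W_{n_j}\xrightarrow{d}N(0,1)$. $\blacksquare$

\end{document}
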